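# Sharp Sample Complexity of Correlated Combinatorial Anomaly Detection at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the identification of $n$ anomalous streams among $K$ from adaptively chosen linear measurements in correlated Gaussian noise. Existing guarantees describe the limit in which the error probability $\delta$ vanishes and the system stays fixed. They leave the cost of finding the anomalies unspecified, although it can dominate in a large system. We determine the optimal expected number of measurements, averaged over the anomalous set, up to a factor $1+o(1)$. The answer is given by one convex program. It holds whenever $n\to\infty$ and $n/K\to0$, uniformly over $\delta\le 1/2$, for every covariance with bounded variances and smallest eigenvalue bounded away from zero. We evaluate it for equicorrelated, block and Toeplitz noise. We also prove explicit finite-sample bounds for every anomalous set and every positive definite covariance.

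## 1. Introduction

A monitor that can combine its sensors linearly can cancel part of the noise they share. Yang and Xing (2026) study how this helps to identify $n$ anomalous streams among $K$ with error probability at most $\delta$. Their main theorem (Theorem 4.2 there) states that their algorithm ECC-AHT satisfies

$$\mathbb E[\tau]\le \frac{\log(1/\delta)}{\Gamma^\star}+C_1\log\log(1/\delta)+C_2, \tag{1}$$

where $\Gamma^\star$ is the best information rate of a single measurement vector. The constants $C_1,C_2$ depend on the system in an unspecified way.

The first term of (1) pays for confirming a set that has already been guessed. In well-conditioned noise it has order $n\log(1/\delta)$, whereas finding the set costs order $K\log n$. The unspecified terms therefore dominate unless $\log(1/\delta)$ is at least of order $(K/n)\log n$.

Correlation affects the search in its own way. A difference that cancels shared noise can also cancel two anomalies, and undiscovered anomalies interfere with one another. We show that one family of convex constraints on the measurement design captures both effects exactly to first order.

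We make three contributions.

1. Our main result, Theorem 4.4, gives the optimal average sample complexity, with its constant, when $K$ and $n=o(K)$ grow and $\delta$ varies arbitrarily.
2. Theorem 4.2 replaces (1) by finite-sample bounds with explicit dependence on the system. The leading rate is the optimal one, which is at least $\Gamma^\star$ and sometimes larger.
3. Corollary 5.1 gives closed forms for three covariance families used by Yang and Xing.

## 2. Related Work

### 2.1 Sequential Design of Experiments

Chernoff (1959) identified the optimal rate as $\delta\to0$ through a game over randomized experiments; see also Nitinawarat et al. (2013). The rate $\Gamma_S$ below is his, specialized to this model. Keener (1984) and Liu and Song (2026) study second-order terms for a fixed problem. Naghshvar and Javidi (2013) allow the number of hypotheses to grow, and obtain matching constants when certain best-case and worst-case information rates coincide.

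### 2.2 Sequential Anomaly Identification

Cohen and Zhao (2015) and Tsopelakos et al. (2026) study procedures that sample individual streams, with the number of streams fixed. The model with correlated noise and linear measurements is that of Yang and Xing (2026).

### 2.3 Adaptive Sensing of Sparse Signals

The closest results for growing $K$ concern white noise of variance $\sigma^2$, under an energy budget that corresponds to our sample count.

- Malloy and Nowak (2014) recover the support with energy $20\sigma^2K\log(8n/\delta)$.
- Castro and Tánczos (2017, Proposition 1) need expected energy $2\sigma^2[K\log(2n/\delta)+n\log(2K/\delta)]$.
- Castro (2014) shows that about $2\sigma^2K\log n$ is necessary for small expected Hamming error over supports of sizes $n-1$, $n$ and $n+1$.

Braun et al. (2015) allow colored noise, for the estimation of Gaussian signals. We know of no earlier sharp characterization of support identification under general covariance.

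Several of our tools are standard. Guessing, confirming and restarting is due to Yamamoto and Itoh (1979), and repeated cheap tests follow the idea of distilled sensing (Haupt et al., 2011). Our decoder uses linear filtering and successive cancellation (Verdú, 1998; Tropp and Gilbert, 2007), with a union bound by error size as in Wainwright (2009). The lower bound uses the usual change of measure (Kaufmann et al., 2016) and conditions on part of the support, as do Aksoylar and Saligrama (2014).

## 3. Methodology

### 3.1 Problem Formulation

The unknown set $S\subset[K]$ has known size $1\le n\le K/2$. We subtract the nominal mean and divide each stream by its known nonzero shift. The mean vector becomes the indicator $1_S$, and $\Sigma\succ0$ is the known noise covariance in these units.

At time $t$ the learner chooses $c_t$ and observes $y_t\sim N(c_t^\top1_S,\ c_t^\top\Sigma c_t)$. Rescaling $c_t$ does not change the information obtained, so the $\ell_1$ budget of Yang and Xing imposes no restriction.

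A procedure may randomize. It is *$\delta$-correct* if $\mathbb P_S(\tau<\infty,\hat S=S)\ge1-\delta$ for every $S$. For $0<\delta\le1/2$, let $T^\star(\delta)$ be the infimum, over $\delta$-correct procedures, of $\mathbb E_S\tau$ averaged uniformly over $S$. We write

$$L=\log(1/\delta),\qquad \ell=\log n,\qquad p=n/K,\qquad U=K\ell+nL,$$
$$v=\max\{1,\max_k\Sigma_{kk}\},\qquad \kappa=v/\lambda_{\min}(\Sigma).$$

Further, $\|x\|_W^2=x^\top Wx$, and $I_A$ is the diagonal projector onto the coordinates in $A$. The symbol $S'$ always denotes an $n$-set, and $C$ denotes a universal constant.

### 3.2 The Cost of Certification

Normalize measurements by $c_t^\top\Sigma c_t=1$. A list of measurements has *design* $W=\sum_tc_tc_t^\top$, and its length is $\operatorname{tr}(\Sigma W)$. The constraints for certifying $S$ are

$$\|1_S-1_{S'}\|_W^2\ge2L\qquad\text{for all }S'\ne S. \tag{C}$$

Define $\Gamma_S$ by

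$$L/\Gamma_S=\min\{\operatorname{tr}(\Sigma W): W\succeq0\text{ satisfies (C)}\}. \tag{2}$$

The design $2L\,I_S$ shows that $1/\Gamma_S\le2vn$. Restricting (2) to rank one gives the rate $\Gamma^\star=\Gamma_S^\star$ in (1). We also use

$$\Gamma_S^+=\max\Big\{\frac1{2c^\top\Sigma c}:\ c_i-c_j\ge1\text{ for all }i\in S,\ j\notin S\Big\},$$

which is computed by a convex quadratic program. Clearly $\Gamma_S^+\le\Gamma_S^\star\le\Gamma_S$.

### 3.3 The Cost of Screening

An invertible design $W$ estimates $1_S$ with error covariance $W^{-1}$. Informally, $m$ undiscovered anomalies add white interference of variance about $m/K$. For $n\ge2$ put $\theta_m=K\sqrt\ell/m$, where the factor $\sqrt\ell$ is technical slack. For a set $A$ of size $m$ define

$$J_W(A)=1_A^\top W(I+W/\theta_m)^{-1}1_A=\min_u\big\{\|1_A-u\|_W^2+\theta_m\|u\|^2\big\}. \tag{3}$$

The two expressions agree by diagonalizing $W$. The screening constraints are

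$$Z_m(W):=\sum_{A\subset S^c,\ |A|=m}p^m e^{-J_W(A)/2}\le1,\qquad m=1,\dots,n. \tag{D}$$

Here $p^m$ represents the chance that a group is anomalous, and $e^{-J_W(A)/2}$ the chance of overlooking it. Our complexity measure imposes both families on the same design:

$$\Phi_S(\delta)=\min\{\operatorname{tr}(\Sigma W): W\succeq0\text{ satisfies (C) and (D)}\}. \tag{4}$$

By (3), $J_W(A)$ is concave and nondecreasing in $W$. Hence (4) is a convex program, and adding a positive semidefinite matrix preserves feasibility.

### 3.4 The Sweep–Screen–Certify Algorithm

Fix $\varepsilon\in(0,1/2]$ and put $b=4\varepsilon L+(8/\varepsilon)\log(K^2/\varepsilon)$. We use two primitives.

**Batch$(W)$** returns $y\sim N(W1_S,W)$ using at most $\operatorname{tr}(\Sigma W)+K$ measurements. Diagonalizing $\Sigma^{1/2}W\Sigma^{1/2}$ gives $W=\sum_kw_kc_kc_k^\top$, with at most $K$ terms and $c_k^\top\Sigma c_k=1$. Average $\lceil w_k\rceil$ measurements along $c_k$, and add independent noise so that the average $\bar y_k$ has variance $1/w_k$. Return $\sum_kw_k\bar y_kc_k$.

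**Probe$(j)$** samples stream $j$, adding noise so that each sample has variance $v$. It stops when the log-likelihood ratio of mean $1$ against mean $0$ leaves $(-1,\log(K^6/\varepsilon))$. It *marks* $j$ if the exit is at the top. A *sweep* probes each unmarked stream once.

> **Algorithm 1 (SSC).** Each round starts with no marks and uses fresh data.
>
> **Basic round.** Sweep repeatedly, stopping as soon as $n$ streams are marked. Let $S^\circ=\hat S$ be the marked set. Let $W$ solve (2) for $S^\circ$, obtain $y=\mathrm{Batch}(W)$, and certify.
>
> **Screening round.**
> 1. Make $\lceil2\varepsilon\ell\rceil$ sweeps. Choose a set $S^\circ$ of $n$ streams, marked ones first, breaking ties uniformly at random. Probe each unmarked member of $S^\circ$ until it is marked, at most $\lceil2\log K\rceil$ times. Let $F$ be the marked part of $S^\circ$.
> 2. Let $W$ solve (4) for $S^\circ$, and obtain $y=\mathrm{Batch}(W)$.
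> 3. While $m=n-|F|>0$, for at most $K\ell^{3/4}$ iterations, compute $h=(I+W/\theta_m)^{-1}(y-W1_F)$. Draw $j\notin F$ with probability proportional to $h_j^2$ (uniformly if all vanish). Probe $j$, and add it to $F$ if it is marked.
> 4. If $|F|=n$, set $\hat S=F$ and certify. Otherwise reject.
>
> **Certify.** Put $V=2L\,I_{\hat S\triangle S^\circ}+bI_{\hat S}$ and obtain $y'=\mathrm{Batch}(V)$. Accept $\hat S$ if, for every $S'\ne\hat S$,
> $$\Lambda(\hat S,S'):=(1_{\hat S}-1_{S'})^\top\Big(y+y'-\tfrac12(W+V)(1_{\hat S}+1_{S'})\Big)\ge L+2|\hat S\setminus S'|\log K.$$

*Basic SSC* repeats basic rounds until one accepts. *Full SSC* first tries one screening round if $nL\le K\ell/\varepsilon$, and runs basic SSC if nothing has been accepted.

## 4. Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Limits for Every Procedure

**Proposition 4.1 (Finite-sample lower bounds).** Every $\delta$-correct procedure satisfies $\mathbb E_S\tau\ge(L-2)/\Gamma_S$ for every $S$. If $\delta\le1/10$, then

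$$T^\star(\delta)\ge C^{-1}\lambda_{\min}(\Sigma)\,\big(K\log(en)+nL\big).$$

### 4.2 Guarantees in Finite Samples

**Theorem 4.2 (Explicit non-asymptotic sample complexity).** Let $\Sigma\succ0$, $1\le n\le K/2$ and $\delta,\varepsilon\in(0,1/2]$.

(a) Basic SSC is $\delta$-correct, and for every $S$,

$$\mathbb E_S\tau\le\frac L{\Gamma_S}+Cv\Big(K\log(en)+\varepsilon nL+\frac n\varepsilon\log\frac K\varepsilon\Big).$$

(b) A $\delta$-correct variant that solves one quadratic program per round satisfies, for every $S$,

$$\mathbb E_S\tau\le\frac{L+5}{\Gamma_S^+}+CvK\log(en).$$

With $\varepsilon=1/2$, part (a) matches Proposition 4.1 within a factor $C\kappa$ for all $K$, $n$ and $\delta\le1/10$. For a fixed system, $\varepsilon=L^{-1/2}$ gives $L/\Gamma_S+O(\sqrt L\log L)$, which improves the leading term of (1) when $\Gamma_S>\Gamma_S^\star$.

When $\Gamma_S^+=\Gamma_S^\star$, part (b) removes the $\log\log(1/\delta)$ term from (1) and makes its constant explicit. In the remaining case $\Gamma_S^+<\Gamma_S^\star=\Gamma_S$, our fixed-system remainder is larger than the one asserted in (1).

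**Remark 4.3 (The rate in (1)).** The three rates coincide for diagonal $\Sigma$. For other covariances $\Gamma_S>\Gamma_S^\star$ can occur, so $L/\Gamma_S^\star$ is not a general asymptotic lower bound. Moreover, ECC-AHT cannot both be $\delta$-correct and satisfy (1) when $\Sigma=I$, $n=1$ and $K\ge3$. We therefore use the model of Yang and Xing but none of their theorems.

### 4.3 Exact Optimality in Large Systems

**Theorem 4.4 (Sharp sample complexity at every confidence level).** Consider any sequence of instances $(K,n,\Sigma,\delta)$ with $n\to\infty$, $n/K\to0$, $\kappa$ bounded and $\delta\in(0,1/2]$. Then

$$\boxed{\,T^\star(\delta)=(1+o(1))\,(1-\delta)\,\mathbb E\,\Phi_S(\delta),\,}$$

where $S$ is a uniformly random $n$-set.

No relation between $\delta$ and the size of the system is assumed. The covariance need not be stationary or sparse, and its largest eigenvalue may have order $K$. Full SSC attains the value as $\varepsilon\to0$ slowly, with the factor $1-\delta$ obtained by occasionally stopping at once.

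Correctness is required for every $S$, and only the cost is averaged. A lower bound on search cost cannot hold for each set separately, because a procedure can try a favored set first.

## 5. How Much Does Correlation Help? Three Examples

**Corollary 5.1.** Fix $\sigma>0$ and $\rho\in[0,1)$, and let $\Sigma=\sigma^2\Sigma_0$. If $n\to\infty$ and $n/K\to0$, then, uniformly in $\delta\le1/2$,

$$T^\star(\delta)=(2+o(1))\,\sigma^2(1-\delta)\,\Psi$$

in each of the following cases.

(a) *Equicorrelation.* If $\Sigma_0=(1-\rho)I+\rho11^\top$, then

$$\Psi=(1-\rho)(K\log n+nL).$$

(b) *Blocks.* If $\Sigma_0$ consists of independent equicorrelated blocks of fixed size $s\ge2$, then

$$\Psi=(1-\rho)K\log n+\frac{\rho K}s\log_+\frac{n^s}{K^{s-1}}+g_snL,\qquad g_s=\frac{(1-\rho)(1+(s-1)\rho)}{1+(s-2)\rho}.$$

(c) *Toeplitz.* If $(\Sigma_0)_{jk}=\rho^{|j-k|}$ and $n=o(\sqrt K)$, then

$$\Psi=\frac{1-\rho}{1+\rho}\,K\log n+\frac{1-\rho^2}{1+\rho^2}\,nL.$$

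Case (b) has a transition at $n=K^{1-1/s}$. Beyond it, some blocks are entirely anomalous and invisible to differences within the block. Case (c) shows that correlation can reduce search and certification costs by different factors. At $\rho=0.8$ these factors are $9$ and about $4.6$.

## 6. Conclusion

In the sparse regime, one convex program determines the first-order cost of correlated anomaly identification at every confidence level. We have not determined the sharp constant for the worst-case set, for bounded $n$, or for $n$ proportional to $K$. Program (4) and the certification rule involve exponentially many sets, so an efficient implementation for general $\Sigma$ also remains open.

## Appendix A. Proofs of Theoretical Results

### A.1 Preliminaries

We repeatedly use

$$\binom Km p^m\le\frac{n^m}{m!}\le\min\{n^m,\ (en/m)^m,\ e^n\},\qquad \operatorname{tr}W\le\frac\kappa v\operatorname{tr}(\Sigma W). \tag{5}$$

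Suppose $W$ satisfies (D), and $\mathcal A$ is a family of $N$ subsets of $S^c$ of size $m\le n$. Since $J_W(A)\le\|1_A\|_W^2$, Jensen's inequality gives

$$\sum_{A\in\mathcal A}\|1_A\|_W^2\ge2N\log(Np^m). \tag{6}$$

**Lemma A.1 (Size of the program).** If $n\ge4$ and $K\ge4n$, the minimum in (4) is attained, and

$$\frac L{\Gamma_S}\le\Phi_S\le\frac L{\Gamma_S}+4vK\log(en),\qquad \frac{vU}{3\kappa}\le\Phi_S\le8vU.$$

*Proof.* Let $a=4\log(en)$. Since $\theta_m\ge4n/m\ge4\log(en/m)$,

$$J_{aI}(A)\ge\tfrac m2\min(a,\theta_m)\ge2m\log(en/m).$$

Thus $aI$ satisfies (D), by (5). Adding a solution of (2) proves both upper bounds. The feasible set is closed and the objective is coercive, so the minimum is attained.

The bound $\Phi_S\ge L/\Gamma_S$ is immediate. For feasible $W$, (6) with $m=1$ gives $\operatorname{tr}W\ge K\log(n/2)\ge K\ell/2$. Pair each $i\in S$ with a distinct $j\notin S$. Then $2(W_{ii}+W_{jj})\ge\|e_i-e_j\|_W^2\ge2L$, so $\operatorname{tr}W\ge nL$. Hence $\operatorname{tr}W\ge U/3$, and (5) finishes the proof. ∎

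**Lemma A.2 (Sequential tests).** Stop a random walk with $N(g,2\Gamma)$ increments when it leaves $(-1,\beta)$, where $\beta,\Gamma>0$.

- If $g=\Gamma$, it exits at the top with probability $a\ge1-1/e$, and its mean duration is at most $(a\beta+2)/\Gamma+1$.
- If $g\le-\Gamma$, it exits at the top with probability at most $e^{-\beta}$, and its mean duration is at most $3/\Gamma+1$.

*Proof.* The exponential of minus the walk in the first case, and of the walk in the second, is a nonnegative supermartingale. The maximal inequality gives the probabilities.

Lorden (1970) proved that a walk with i.i.d. increments $X$ of positive mean has expected overshoot at most $\mathbb EX^2/\mathbb EX$ over any nonnegative level. For $X\sim N(\Gamma,2\Gamma)$ this is $2+\Gamma$. Wald's identity gives the first duration. For the second, compare with the time a walk of drift $-\Gamma$ takes to reach $-1$. ∎

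Take $\Gamma=1/(2v)$. A probe of a normal stream costs at most $7v$ in expectation and marks it with probability at most $\varepsilon K^{-6}$. A probe of an anomaly marks it with probability at least $1-1/e$. All probes of anomalies in one round therefore cost at most $Cvn\log(K/\varepsilon)$ in expectation.

**Lemma A.3 (Change of measure).** Consider a $\delta$-correct procedure with $\mathbb E_S\tau<\infty$. Put $W_S=\mathbb E_S\sum_{t\le\tau}c_tc_t^\top$, so that $\mathbb E_S\tau=\operatorname{tr}(\Sigma W_S)$. For any $z\in\mathbb R^K$, let $Q_z(S)$ be the probability that it stops and returns $S$ when the mean vector is $z$. Then

$$\tfrac12\|z-1_S\|_{W_S}^2\ge(1-\delta)\log\frac1{Q_z(S)}-H_2(\delta), \tag{7}$$

where $H_2$ is the binary entropy. Consequently, for any jointly distributed pair $(S,z)$,

$$\tfrac12\mathbb E\|z-1_S\|_{W_S}^2\ge(1-\delta)H(S\mid z)-H_2(\delta). \tag{8}$$

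*Proof.* Let $\Lambda$ be the stopped log-likelihood ratio of mean $1_S$ against mean $z$. By optional stopping, the left side of (7) is $\mathbb E_S\Lambda$. We have

$$\mathbb E_S[e^{-\Lambda};\hat S=S]=Q_z(S),\qquad \mathbb E_S[e^{-\Lambda};\hat S\ne S]\le1.$$

Let $a=\mathbb P_S(\hat S=S)\ge1-\delta\ge1/2$. Jensen's inequality on the two events gives $\mathbb E_S\Lambda\ge a\log(1/Q_z(S))-H_2(a)$, which implies (7). Since $\sum_SQ_z(S)\le1$, Gibbs' inequality gives (8). ∎

Taking $z=1_{S'}$ in (7), where $Q_z(S)\le\delta$, yields

$$\|1_S-1_{S'}\|_{W_S}^2\ge2\big[(1-\delta)L-H_2(\delta)\big]\ge2(L-2). \tag{9}$$

### A.2 The Certification Rule

**Lemma A.4.** For every true set $S$, a round accepts a wrong set with probability at most $\delta/3$. It proposes $S$ and then rejects it with probability at most $\varepsilon/3$.

*Proof.* Fix an $n$-set $\tilde S$ and imagine certifying $\tilde S$ in place of $\hat S$. This experiment agrees with the real one on $\{\hat S=\tilde S\}$. In it, $W$ and $V$ are determined by $S^\circ$, and given $S^\circ$ we have $y+y'\sim N((W+V)1_S,W+V)$. At most $(K^2/4)^d$ sets differ from $S$ by $d$ swaps.

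If $\tilde S$ differs from $S$ by $d\ge1$ swaps, then $\mathbb E_Se^{\Lambda(\tilde S,S)}=1$. It is therefore accepted with probability at most $\delta K^{-2d}$. Summing over $\tilde S$ gives $\delta/3$.

Now let $\tilde S=S$, and let $x=1_S-1_{S'}$ involve $d$ swaps. If the support of $x$ avoids $S\triangle S^\circ$, then $1_{S^\circ}-x$ is the indicator of an $n$-set, so $\|x\|_W^2\ge2L$. Otherwise the first term of $V$ contributes at least $2L$. In both cases

$$D:=\|x\|_{W+V}^2\ge2L+bd.$$

Put $u=d\log(K^2/\varepsilon)$. Since $\Lambda(S,S')\sim N(D/2,D)$, outside an event of probability $e^{-u}$ we have

$$\Lambda(S,S')\ge\frac D2-\sqrt{2Du}\ge\frac{(1-\varepsilon)D}2-\frac u\varepsilon\ge L-\varepsilon L+\frac{bd}4-\frac u\varepsilon\ge L+2d\log K.$$

The exceptional probabilities sum to at most $\sum_{d\ge1}(\varepsilon/4)^d\le\varepsilon/3$. ∎

### A.3 Proofs of the Finite-Sample Results

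**Proof of Proposition 4.1.** The first claim follows from (9) and (2).

Let $\delta\le1/10$, so that $H_2(\delta)<0.33$. The middle expression in (9) is then at least $1.5L$. The pairing argument of Lemma A.1 gives $\operatorname{tr}W_S\ge0.75\,nL$.

Next take $S$ uniform, $j$ uniform in $S^c$, and $z=1_S+e_j$. Then $H(S\mid z)=\log(n+1)$, and (8) gives

$$\mathbb E\operatorname{tr}W_S\ge2(K-n)\big[0.9\log(n+1)-0.33\big]\ge0.4K\log(n+1).$$

Combine the two bounds and multiply by $\lambda_{\min}(\Sigma)$. ∎

**Proof of Theorem 4.2.**

*Step 1: The search.* A basic round makes at most $\sum_{k\ge0}\min(1,ne^{-k})\le\ell+3$ sweeps in expectation. Its search thus costs at most $Cv(K\log(en)+n\log(K/\varepsilon))$. It marks a normal stream with probability at most $K(\ell+3)\varepsilon K^{-6}\le\varepsilon K^{-3}$.

*Step 2: Part (a).* By Lemma A.4, a round accepts $S$ with probability at least $1-\varepsilon/8-\varepsilon/3\ge1-\varepsilon/2$. The expected number of rounds is at most $\min(4/3,1+\varepsilon)$, and the error probability is at most $4\delta/9$. One extra screening round raises this to at most $7\delta/9$, so full SSC is also $\delta$-correct.

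The two batches of a basic round have expected cost at most

$$L/\Gamma_S+(\varepsilon/8)\,2vnL+vnb+2K.$$

Add the search cost, and apply Wald's identity to the i.i.d. rounds. Using $1/\Gamma_S\le2vn$ gives (a).

*Step 3: Part (b).* Run the same search with $\varepsilon=1/2$. It costs at most $CvK\log(en)$, because $n\log K\le K\log(en)$. Let $c$ attain $\Gamma=\Gamma_{\hat S}^+$. Measure along $c$ and sum the increments

$$(y_t-c^\top1_{\hat S}+\tfrac12)/(c^\top\Sigma c).$$

Accept on reaching $L+1$, and start a new round on reaching $-1$.

The increments have variance $2\Gamma$. Their mean is $\Gamma$ if $\hat S=S$, and at most $-\Gamma$ otherwise. By Lemma A.2, a round accepts $S$ with probability at least $1/2$ and accepts a wrong set with probability at most $\delta/e$. The procedure is therefore $\delta$-correct and uses at most two rounds in expectation.

Acceptance occurs only once, so Lemma A.2 bounds the total cost of testing correct candidates by $(L+1+4)/\Gamma_S^++2$. The choice $c=1_{\hat S}$ shows that $1/\Gamma\le2vn^2$. A wrong candidate thus costs at most $6vn^2+1$, and occurs with probability at most $K^{-3}$ per round. ∎

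**Proof of Remark 4.3.** For diagonal $\Sigma$, let $a=\sum_{i\in S}\Sigma_{ii}$ and $a'=\sum_{j\notin S}\Sigma_{jj}$. The vector $c=(a'1_S-a1_{S^c})/(a+a')$ gives $1/\Gamma_S^+\le2aa'/(a+a')$. The weighted variance identity gives

$$\sum_{i\in S,\,j\notin S}\frac{\Sigma_{ii}\Sigma_{jj}}{a+a'}(e_i-e_j)(e_i-e_j)^\top\preceq\Sigma.$$

With (C), this yields $1/\Gamma_S\ge2aa'/(a+a')$. The three rates therefore coincide.

For strict inequality, take $K=4$ and $S=\{1\}$. Given linearly independent $a_2,a_3,a_4$, choose an invertible $M$ with $M(e_1-e_j)=a_j$, and put $\Sigma=(M^\top M)^{-1}$. Measurements correspond to unit vectors $w$, with divergences $(w^\top a_j)^2/2$. Let the $a_j$ approach three coplanar unit vectors at mutual angles of $120^\circ$. Then $\Gamma_S^\star\to1/8$, while equal weights on an orthonormal basis of the plane give $\liminf\Gamma_S\ge1/4$.

Finally, for $\Sigma=I$ and unit shifts, ECC-AHT measures only along $c=(e_i-e_j)/\sqrt2$. For $S=\{1\}$, each such vector has $\sum_{k\ne1}(c_1-c_k)^2\le(K+2)/2$. Summing (9) gives

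$$\mathbb E_S\tau\ge\frac{4(K-1)(L-2)}{K+2}.$$

For $K\ge3$, the coefficient of $L$ exceeds $1/\Gamma_S^\star=2(K-1)/K$. ∎

### A.4 Proof of Theorem 4.4: Upper Bound

In this subsection and the next, $\varepsilon$ is fixed. The symbols $O$ and $o$ may depend on $\varepsilon$ and on the bound for $\kappa$, while $C$ remains universal. By Lemma A.1, it suffices to prove each direction up to an additive error $C\varepsilon vU+o(vU)$. Note that

$$\frac{n\log K}{K\ell}=p\Big(1+\frac{\log(1/p)}\ell\Big)\to0.$$

We first show that full SSC has average cost at most

$$\mathbb E\Phi_S+C\varepsilon vU+o(vU). \tag{10}$$

If $nL>K\ell/\varepsilon$, this follows from Theorem 4.2(a). Assume therefore that $nL\le K\ell/\varepsilon$, so that $U=O(K\ell)$, and let $S$ be uniform.

*Step 1: The sweeps leave a small uniform set.* The screening round probes normal streams at most $2\varepsilon K\ell+o(K\ell)$ times. With probability $1-o(1)$ it marks none of them. All its probes together cost at most $C\varepsilon vU+o(vU)$ in expectation.

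Each anomaly survives the sweeps unmarked with probability at most $n^{-2\varepsilon}$. Each anomaly in $S^\circ$ survives the extra probes with probability at most $K^{-2}$. Put $M=S\setminus S^\circ$. With probability $1-o(1)$, step 1 of the algorithm ends with

$$F=S\setminus M,\qquad |M|\le n^{1-\varepsilon}.$$

Probes use the same variance on every stream, so the law of $(S,S^\circ)$ is invariant under permutations of $[K]$. Hence $S^\circ$ is uniform. Given $S^\circ$ and $|M|$, the set $M$ is uniform among subsets of $(S^\circ)^c$ of that size.

*Step 2: Every subset of $M$ is visible.* Condition on $S^\circ$ and on a value $|M|\le n^{1-\varepsilon}$. The noise $\xi=y-W1_S\sim N(0,W)$ is then independent of $M$. For $|A|=m$, the variable

$$N_A=1_A^\top(I+W/\theta_m)^{-1}\xi$$

is centered Gaussian with variance at most $J_W(A)$. Call $A$ *bad* if

$$J_W(A)<\varepsilon m\ell\qquad\text{or}\qquad N_A<-(1-\varepsilon/4)J_W(A).$$

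Then

$$\mathbb P(A\text{ is bad})\le n^{\varepsilon m/2}e^{-J_W(A)/2}+e^{-(1-\varepsilon/2)J_W(A)/2}.$$

Sum over $m$-subsets of $(S^\circ)^c$, and apply Hölder's inequality to the second term. By (D) and (5),

$$\sum_Ap^m\,\mathbb P(A\text{ is bad})\le n^{\varepsilon m/2}Z_m+Z_m^{1-\varepsilon/2}(n^m)^{\varepsilon/2}\le2n^{\varepsilon m/2}.$$

Also $\mathbb P(A\subset M)\le(|M|/(K-n))^m\le(2pn^{-\varepsilon})^m$. The probability that $M$ has a nonempty bad subset is therefore at most

$$2\sum_{m\ge1}(2n^{-\varepsilon/2})^m=o(1).$$

Finally, $\mathbb E\|\xi\|^2=\operatorname{tr}W\le8\kappa U=O(K\ell)$. Hence $\|\xi\|^2\le K\ell^{3/2}$ with probability $1-o(1)$.

*Step 3: Guided probing finds $M$.* Suppose that step 1 of the algorithm ends as described, that $M$ has no nonempty bad subset, and that $\|\xi\|^2\le K\ell^{3/2}$. Consider the loop with false marks suppressed. It agrees with the real loop with probability $1-o(1)$.

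At each iteration, $A=S\setminus F$ is an $m$-subset of $M$. Write $J=J_W(A)$ and $G=W(I+W/\theta_m)^{-1}$. Then

$$h=G1_A+(I+W/\theta_m)^{-1}\xi.$$

Since $A$ is not bad, $1_A^\top h\ge\varepsilon J/4$ and $\theta_mJ\ge\varepsilon K\ell^{3/2}$. Since $0\preceq G\preceq\theta_mI$,

$$\|h\|^2\le2\theta_mJ+2\|\xi\|^2\le4\theta_mJ/\varepsilon.$$

By Cauchy–Schwarz, the next probed stream lies in $A$ with probability at least

$$\frac{(1_A^\top h)^2}{m\|h\|^2}\ge\frac{\varepsilon^3J}{64m\theta_m}\ge\frac{\varepsilon^4m\sqrt\ell}{64K}.$$

It is then marked with probability at least $1/2$. The expected number of iterations needed to finish is at most

$$\sum_{m\le n}\frac{128K}{\varepsilon^4m\sqrt\ell}=O(K\sqrt\ell).$$

By Markov's inequality, the loop reaches $F=S$ within $K\ell^{3/4}$ iterations with probability $1-o(1)$.

*Step 4: The total cost.* Since $S^\circ$ is uniform, the first batch costs at most $\mathbb E\Phi_S+K$ on average. The second costs at most $2vL|\hat S\triangle S^\circ|+vnb+K$. The symmetric difference is always at most $2n$, and is at most $2n^{1-\varepsilon}$ with probability $1-o(1)$. This batch therefore costs at most $C\varepsilon vU+o(vU)$ on average.

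By Lemma A.4, the round accepts with probability at least $1-\varepsilon/3-o(1)$. After a rejection, basic SSC costs at most $CvU+o(vU)$. This proves (10).

*Step 5: The factor $1-\delta$.* With probability $(1-\varepsilon)\delta$, stop immediately with an arbitrary answer. Otherwise run full SSC with error level $\varepsilon\delta$. This procedure is $\delta$-correct.

Adding $2\log(1/\varepsilon)I_S$ to a design shows that $\Phi_S(\varepsilon\delta)\le\Phi_S(\delta)+o(vU)$. Replacing $\delta$ by $\varepsilon\delta$ changes $U$ by a factor $1+o(1)$. Thus (10) gives

$$T^\star(\delta)\le(1-\delta)\mathbb E\Phi_S(\delta)+C\varepsilon vU+o(vU).\qquad∎$$

### A.5 Proof of Theorem 4.4: Lower Bound

Fix a $\delta$-correct procedure of finite average cost. If $nL>K\ell/\varepsilon$, Proposition 4.1 and Lemma A.1 give

$$\mathbb E_S\tau\ge\Phi_S-4vK\log(en)-4vn\ge\Phi_S-C\varepsilon vU.$$

Assume therefore that $nL\le K\ell/\varepsilon$. We convert the procedure's average design into a feasible point of (4).

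*Step 1: Condition on most of the set.* Let $S$ be uniform. Let $R$ be a uniform subset of $S$ of size $n'=\lceil n^{1-\varepsilon}\rceil$, and put

$$F=S\setminus R,\qquad K'=K-|F|,\qquad \pi=n'/K'=o(1),\qquad W=\frac{\mathbb E[W_S\mid F]}{1-\delta}.$$

Given $F$, the set $R$ is a uniform $n'$-subset of $F^c$. The average cost of the procedure is $(1-\delta)\mathbb E\operatorname{tr}(\Sigma W)$. It suffices to show, uniformly in $(F,R)$, that

$$\Phi_S\le\operatorname{tr}(\Sigma W)+C\varepsilon vU+o(vU). \tag{11}$$

If $\operatorname{tr}(\Sigma W)\ge8vU$, this follows from Lemma A.1. We may thus assume $\operatorname{tr}W\le8\kappa U=O(K\ell)$. Steps 2 and 3 are conditional on $F$.

*Step 2: An alternative outside the model.* Fix $1\le m\le n$. Let $A$ be a random $m$-subset of $F^c$ with any law $q$, and let $u_A$ be the minimizer in (3). Let $\zeta\sim N(0,I/\theta_m)$, with $R$, $A$ and $\zeta$ independent. Put

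$$z=1_S+1_A-u_A+\zeta.$$

Lemma A.3 applies although $z$ is not the indicator of an $n$-set. Since $z-1_S$ is independent of $S$, dividing (8) by $1-\delta$ gives

$$\tfrac12\mathbb E\|1_A-u_A\|_W^2+\frac{\operatorname{tr}W}{2\theta_m}\ge H(S\mid z)-2. \tag{12}$$

*Step 3: The alternative leaves $S$ uncertain.* Put $X=1_R+1_A$ and $Y=\zeta-u_A$, so that $z=1_F+X+Y$. Given $X$, the sets $R$ and $A$ determine each other. Given $A$, the variables $X$ and $Y$ are independent. Therefore

$$H(S\mid z)\ge H(A\mid X,Y)\ge H(q)-I(A;X)-I(A;Y). \tag{13}$$

We bound each mutual information by the average divergence from a fixed reference law. The reference $N(0,I/\theta_m)$ gives

$$I(A;Y)\le\tfrac12\theta_m\mathbb E\|u_A\|^2. \tag{14}$$

For $X$, use the law $\nu$ of $1_R+e_{j_1}+\dots+e_{j_m}$, where the $j_k$ are independent of $R$ and i.i.d. uniform on $F^c$. Let $r=|A\cap R|$. Then $X$ has $r$ entries equal to $2$, and its support has size $n'+m-r$.

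Choose $j_1,\dots,j_r$ to be the doubled coordinates in a fixed order. Choose the other $m-r$ indices to be distinct elements of the support. There are at least $(n')^{m-r}$ such sequences, and subtracting any of them from $X$ leaves the indicator of an $n'$-set. Hence

$$\nu(X)\ge(n')^{m-r}(K')^{-m}\binom{K'}{n'}^{-1},\qquad \mathbb P(X\mid A)=\binom{K'}{n'}^{-1}.$$

Since $\mathbb Er=m\pi$ and $K'/n'\le n^\varepsilon/p$,

$$I(A;X)\le m\log(K'/n')+m\pi\log n'\le m\log(1/p)+(\varepsilon+\pi)m\ell. \tag{15}$$

Combine (12)–(15), using (3) and $\operatorname{tr}W/\theta_m=O(m\sqrt\ell)$. For large $n$, uniformly in $F$, $m$ and $q$,

$$\tfrac12\mathbb EJ_W(A)\ge H(q)+m\log p-2\varepsilon m\ell.$$

Choosing $q(A)\propto e^{-J_W(A)/2}$ yields

$$\sum_{A\subset F^c,\ |A|=m}p^me^{-J_W(A)/2}\le n^{2\varepsilon m}. \tag{16}$$

*Step 4: Repair the screening constraints.* Now fix $R$ as well, and put

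$$W'=W+24\varepsilon\ell\,I+(4+2L\pi)I_S+2L\,I_R.$$

The added cost is at most $24\varepsilon vK\ell+o(vU)$. So (11) follows once $W'$ is shown to be feasible.

Let $u$ be the minimizer in (3) for $W'$ and an $m$-set $A$. If $\|u\|^2\le m/4$, then $\|1_A-u\|^2\ge m/4$, and hence $J_{W'}(A)\ge J_W(A)+6\varepsilon m\ell$. Otherwise $J_{W'}(A)\ge\theta_mm/4=K\sqrt\ell/4$. Since $S^c\subset F^c$, (16) and (5) give, for large $n$,

$$Z_m(W')\le n^{-\varepsilon m}+e^{n-K\sqrt\ell/8}\le1.$$

*Step 5: Check the certification constraints.* Write $x=1_S-1_{S'}=1_A-1_B$, where $A\subset S$, $B\subset S^c$ and $|A|=|B|=d\ge1$. If $A$ meets $R$, the term $2L\,I_R$ gives (C).

Otherwise $A\subset F$. Draw a fresh set $\tilde S$ from the conditional law of $S$ given $F$. It avoids $B$ with probability at least $1-d\pi$. In that event $1_{\tilde S}-x$ is the indicator of another $n$-set, so (9) gives $\|x\|^2_{W_{\tilde S}}\ge2(L-2)_+$. Averaging,

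$$\|x\|_W^2\ge2L-4-2L\pi d.$$

The term $(4+2L\pi)I_S$ makes up the deficit. Thus $W'$ is feasible and (11) holds. Together with Section A.4, letting $\varepsilon\to0$ proves Theorem 4.4. ∎

### A.6 Proof of Corollary 5.1

In each case $\kappa$ is bounded and $\Psi$ has order $U$. The constraints of (4) do not involve $\Sigma$, so it suffices to show $\mathbb E\Phi_S=2\Psi+o(U)$ for $\sigma=1$.

The inverse of an equicorrelated block has diagonal entries $1/g_s$ and nonpositive off-diagonal entries. In case (c), put $f=(1-\rho)/(1+\rho)$ and $g=(1-\rho^2)/(1+\rho^2)$. The matrix $P=\Sigma_0^{-1}$ is tridiagonal, with interior diagonal entries $1/g$ and off-diagonal entries $-\rho/(1-\rho^2)$. Its absolute row sums give $\|P\|\le1/f$.

In case (c), with probability $1-o(1)$, $S$ contains no endpoint and no two adjacent streams. By Lemma A.1 we may restrict attention to such sets.

*Step 1: Lower bounds.* Let $W$ be optimal. Since $\operatorname{tr}W=O(U)$, some $j\notin S$ has $W_{jj}=O(U/K)$. For $i\in S$, (C) gives $\sqrt{W_{ii}}\ge\sqrt{2L}-\sqrt{W_{jj}}$. Hence

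$$\sum_{i\in S}(2L-W_{ii})_+=O\big(n\sqrt{LU/K}\big)=O(\sqrt p\,U)=o(U). \tag{17}$$

By (6), the sum of $W_{jj}$ over any $(1-o(1))K$ normal streams is at least $(2-o(1))K\ell$.

For (a), combine these two facts with $\Sigma_0\succeq(1-\rho)I$.

For (b), each of the $(1-o(1))K/s$ blocks $B$ that avoid $S$ contributes $(1-\rho)\sum_{j\in B}W_{jj}+\rho\|1_B\|_W^2$. Apply (6) with $m=1$ and $m=s$. A block containing some $i\in S$ has covariance $\succeq g_se_ie_i^\top$, so it contributes at least $g_sW_{ii}$. The expected number of such blocks is $(1-o(1))n$, and (17) applies.

For (c), let $D$ be diagonal, equal to $g$ on $S$, to $0$ on the neighbors of $S$, and to $f$ elsewhere. Then $D^{1/2}PD^{1/2}$ is block diagonal with blocks of norm at most $1$, so $D\preceq\Sigma_0$. Apply the two facts to $\operatorname{tr}(DW)$.

*Step 2: Certification designs.* Suppose that $c^{(i)}$, for $i\in S$, equals $1$ at $i$, vanishes on $S\setminus\{i\}$, and is nonpositive outside $S$. Then $(c^{(i)})^\top(1_S-1_{S'})\ge1$ whenever $i\notin S'$. So $2L\sum_ic^{(i)}(c^{(i)})^\top$ satisfies (C).

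In (c), take $c^{(i)}=gPe_i$, at total cost $2gnL$. In (b), take $c^{(i)}=g_s\Sigma_0^{-1}e_i$ if $i$ is the only anomaly in its block, and $c^{(i)}=e_i$ otherwise. The expected cost is $(2g_s+o(1))nL$.

*Step 3: A criterion for screening.* Let $W_0\succeq0$ be block diagonal, with blocks of size at most a fixed $s$ and $\|W_0\|=O(\ell)$. Suppose that every nonempty $A$ inside one block satisfies

$$\|1_A\|_{W_0}^2\ge2\log(Kp^{|A|}). \tag{18}$$

We claim that, for any fixed $\eta>0$, the design $W=W_0+\eta\ell I$ eventually satisfies (D). Write $G=W(I+W/\theta_m)^{-1}$.

If $\theta_m\ge\ell^{5/4}$, then $G\succeq W-W^2/\theta_m\succeq W_0+\eta\ell I/2$. Factorizing over blocks gives

$$Z_m\le(1+2^sn^{-\eta/4}/K)^K-1=o(1).$$

Otherwise $n/m\le\ell^{3/4}$. Since $\theta_m\ge\sqrt\ell$, we also have $G\succeq\sqrt\ell\,I/2$. Then (5) gives $Z_m\le(e\ell^{3/4}e^{-\sqrt\ell/4})^m\le1$, proving the claim.

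*Step 4: Screening designs.* In (b), use $a(I-11^\top/s)+a_011^\top/s$ on each block, where

$$sa_0=2\log_+(Kp^s),\qquad (s-1)a+a_0=2s\ell.$$

Here $a\ge a_0\ge0$. A $k$-subset has squared norm $ak-(a-a_0)k^2/s$, which is concave in $k$. The right side of (18) is affine in $k$, and (18) holds at $k=1$ and $k=s$. It therefore holds throughout. The cost is

$$2(1-\rho)K\ell+2\rho(K/s)\log_+(Kp^s).$$

In (a), partition the streams into blocks of size $s$ and use the designs of (b). Each leftover stream gets screening weight $2\ell$ and, if anomalous, $c^{(i)}=e_i$. The cost of a block diagonal design depends only on the diagonal blocks of $\Sigma_0$. Let $s\to\infty$ after $n\to\infty$, and use $g_s\to1-\rho$.

In (c), partition the streams into consecutive blocks of length $s$, the last possibly shorter. On each block use $2\ell\,ww^\top$, where $w$ has alternating entries $\pm1$. Condition (18) holds with equality for singletons, and holds for larger sets because $Kp^2\le1$ eventually. As $s\to\infty$, the cost per stream divided by $2\ell$ tends to $\sum_{k\in\mathbb Z}(-\rho)^{|k|}=f$.

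Adding the certification designs and letting $\eta\to0$ matches the lower bounds in all three cases. ∎
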